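\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{thm*}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fitting Weights to Communities with Colored Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many edge colors are needed before the true communities become optimal for \emph{some} choice of weights on the colors. In the stochastic block model with two equal communities and $k$ edge types, the maximum likelihood rule maximizes a weighted count of inner edges, and it fails when $I=\frac12\sum_{a=1}^k(\sqrt{\alpha_a}-\sqrt{\beta_a})^2<1$. We assume $0<I<1$, split the types evenly into $m$ colors, and let the $m$ weights be chosen after seeing both the graph and the true communities. We prove a sharp threshold at $m=\kappa n^{1-I}/\sqrt{2\pi V\log n}$, where $\kappa$ and $V$ are explicit constants. Below it, with high probability no nonzero weights make the true partition optimal. Above it, if the graph is above the connectivity threshold, with high probability some weights make the true partition the unique optimum. For $k\ge2$ and almost all parameters, the threshold is asymptotically $\ee=2.718\ldots$ times the number of vertices whose likelihood ratio points to the wrong community.
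\end{abstract}

\section{Introduction}

A standard way to detect communities in a graph with colored edges is to give each color a weight and to choose the partition whose inner edges have the largest total weight. When the true communities of a graph are known, the weights can be fitted to them. We study when a perfect fit exists.

The limit on exact recovery in the stochastic block model (SBM) is well understood. For one color it was found in \cite{ABH,MNS}. Ryu and Chung \cite{RC} showed that with colored edges the maximum likelihood (ML) rule is asymptotically a weighted rule of the above kind, and that its limit is given by the Hellinger distance; the same limit appears in \cite{JL}. Further works give the optimal number of errors \cite{YP,APY}, allow a growing number of labels \cite{XJL}, and reach the limit by spectral methods \cite{GL}. These results concern estimators that do not see the truth, so they do not decide whether weights chosen with hindsight can succeed. Rocklin and Pinar \cite{RP} posed the task of finding weights for which a given clustering is optimal, and studied it numerically. To our knowledge, the number of colors at which this becomes possible has not been considered.

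We use the model of \cite{RC} with a growing number of colors, whose parameters take finitely many values. There are $n$ vertices in two communities $A$ and $B$ of size $n/2$, and a fixed number $k$ of \emph{hues}. Independently, each pair of vertices has at most one edge. It has an edge of hue $a$ with probability $\alpha_a\log n/n$ within a community and $\beta_a\log n/n$ across the communities, where $\alpha_a,\beta_a>0$ are constants. Each hue has $r$ shades, and every edge takes an independent uniform shade of its hue. A \emph{color} is a shade of a hue, so there are $m=kr$ colors. Shades carry no information about the communities. Hence, for every $m$, exact recovery is possible if
\[
I=\frac12\sum_{a=1}^k\big(\sqrt{\alpha_a}-\sqrt{\beta_a}\big)^2
\]
exceeds $1$, and impossible if $I<1$ \cite{RC,JL}. We assume $0<I<1$ throughout.

We locate the number of colors at which a perfect fit appears, including the leading constant. In particular, if $m=n^{s+o(1)}$ with $0<s<1$ and $\sum_a(\alpha_a+\beta_a)>2$, hindsight moves the limit on $\sum_a(\sqrt{\alpha_a}-\sqrt{\beta_a})^2$ from $2$ to $2(1-s)$. This is the point at which the weighted rule overfits, since exact recovery on a fresh graph remains impossible.

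The closest known thresholds concern linear separability. They are due to Cover \cite{Cover} for random labels, and to Cand\`es and Sur \cite{CS} and Deng et al.\ \cite{DKT} for Gaussian features; see \cite{MRSS} for universality. Our variational formula has the same form as that of \cite{CS}. Those results do not apply here. We have one constraint for every bisection, the constraint of a vertex involves only $O(\log n)$ of the $m$ weights, and the threshold is determined by a polynomially small fraction of the vertices. We borrow the Gaussian min-max theorem \cite{Gordon,TOH}, Lindeberg's method as used in \cite{KM}, delocalization by leaving out variables as in \cite{HS}, and the idea of Kim and Roche \cite{KR} of repairing violated constraints in stages with fresh variables.

In Section II, we give a necessary condition and a sufficient condition for the true partition to be optimal. In Section III, Theorem 1 constructs the weights above the threshold, and Theorem 2 shows that none exist below it. Auxiliary estimates are proved in the Appendix.

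\section{Weighted Rule on SBM}

We write $d=\log n$, $x_\pm=\max(\pm x,0)$, $\|\cdot\|$ for the Euclidean norm, and $\be_i$ for the $i$th unit vector. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$ and may change from line to line. An event holds w.h.p.\ if its probability tends to $1$.

For $w\in\R^m$, the \emph{$w$-rule} maximizes $\sum_i w_il_i$ over all bisections, where $l_i$ is the number of inner edges of color $i$. The rule derived in \cite{RC} uses the vector $w^0$ that gives the weight $\omega_a=\log(\alpha_a/\beta_a)$ to every shade of hue $a$.

Let $\sigma_v=1$ on $A$ and $\sigma_v=-1$ on $B$. An edge $e=uv$ has hue $a(e)$, color $i(e)$ and sign $s_e=\sigma_u\sigma_v$. We define the \emph{margin} of a vertex by
\[
M_v(w)=\sum_{e\ni v}s_ew_{i(e)},\qquad L_v=M_v(w^0).
\]
Call a set $S$ \emph{balanced} if $|S\cap A|=|S\cap B|$. Every bisection other than $(A,B)$ is obtained by moving a balanced set $S$ with $0<|S|\le n/2$ to the opposite sides. This lowers the objective by
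\begin{equation}\label{eq:gap}
\gap_S(w)=\sum_{e:\,|e\cap S|=1}s_ew_{i(e)}=\sum_{v\in S}M_v(w)-2\sum_{e\subset S}s_ew_{i(e)}.
\end{equation}

First, suppose that $(A,B)$ is a maximizer, and let $J$ be an independent set meeting both communities. Then $M_u(w)+M_v(w)\ge0$ for $u\in J\cap A$ and $v\in J\cap B$. With $\tau=-\min_{u\in J\cap A}M_u(w)$, we obtain the necessary condition
\begin{equation}\label{eq:nec}
M_v(w)+\tau\sigma_v\ge0\qquad\text{for all }v\in J.
\end{equation}
For a sufficient condition, we use the following facts, which are proved in the Appendix.

\begin{lem}\label{lem:graph}
For a large constant $C_0$, each of the following holds w.h.p.
\begin{itemize}
\item[(a)] All degrees are at most $C_0d$. If $\sum_a(\alpha_a+\beta_a)>2$, all degrees are at least $d/C_0$.
\item[(b)] Every set $S$ with $|S|\le n^{1-I}$ spans at most $C_0|S|$ edges. For fixed $\theta>0$ and a suitable $\eta=\eta(\theta)>0$, every $S$ with $|S|\le\eta n$ spans at most $\theta d|S|$ edges.
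\item[(c)] Every vertex has at most $C_0$ neighbors $u$ with $L_u\le Id$.
\item[(d)] For fixed $\eta>0$, every balanced $S$ with $\eta n\le|S|\le n/2$ has $\gap_S(w^0)\ge c(\eta)nd$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:suff}
Fix $0<\delta\le I$ and $W>0$. Let $U=\{v:L_v\le\delta d\}$, and let $\deg_U(v)$ count the neighbors of $v$ in $U$. Suppose that a random vector $w$ satisfies w.h.p.\ $\|w\|_\infty\le W$, $\sum_e|w_{i(e)}-w^0_{i(e)}|=o(nd)$, and
\[
M_v(w)>2W\deg_U(v)\ \text{ for }v\in U,\qquad M_v(w)\ge\delta d/2\ \text{ for }v\notin U.
\]
Then w.h.p.\ $(A,B)$ is the unique maximizer of the $w$-rule.
\end{lem}
\begin{IEEEproof}
Take $\eta$ from Lemma \ref{lem:graph}(b) with $\theta=\delta/(8W)$. If $0<|S|\le\eta n$, then (\ref{eq:gap}) and Lemma \ref{lem:graph}(b),(c) give
\[
\gap_S(w)\ge\sum_{v\in S\cap U}\big(M_v(w)-2W\deg_U(v)\big)+|S\setminus U|\Big(\frac{\delta d}{2}-2WC_0-\frac{\delta d}{4}\Big)>0.
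\]
For larger balanced sets, $\gap_S(w)\ge\gap_S(w^0)-o(nd)>0$ by Lemma \ref{lem:graph}(d).
\end{IEEEproof}

\section{Limit on the Number of Colors}

Since $I>0$, we may assume $\omega_1\ne0$. Define
\[
\gamma_a=\sqrt{\alpha_a\beta_a},\qquad V=\sum_a\gamma_a\omega_a^2,\qquad N=\frac{n^{1-I}}{\sqrt{2\pi V\log n}}.
\]
Let $\Gamma$ be the closed subgroup of $\R$ generated by $\omega_1,\dots,\omega_k$. Let $\lambda_\Gamma$ be Lebesgue measure if $\Gamma=\R$, and $h$ times counting measure if $\Gamma=h\Z$ with $h>0$. With $\nu(dx)=\ee^{x/2}\lambda_\Gamma(dx)$ and a standard normal $Z$, we set
\[
\Psi(t)=\int\E(Z-tx)_+^2\,\nu(dx),\qquad \kappa=\min_{t>0}\Psi(t).
\]
The function $\Psi$ is smooth and strictly convex on $(0,\infty)$, and tends to infinity at both ends. Hence it has a unique minimizer $t_*$. We will show that the threshold is $m=\kappa N$.

If two of the $\omega_a$ have an irrational ratio, then $\Gamma=\R$, and
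\[
\Psi(t)=\E\big[t^2\ee^{Z/(2t)}\big]\int_0^\infty y^2\ee^{-y/2}dy=16t^2\ee^{1/(8t^2)},\qquad\text{so that }\kappa=2\ee.
\]
In this case Lemma \ref{lem:count}(d) below shows that w.h.p.\ $(2+o(1))N$ vertices have $L_v<0$. These are the vertices on which the converse of \cite{RC} rests, and the threshold is $\ee$ colors for each of them.

Both proofs use the same preparations. The \emph{profile} of $v$ is the list of the numbers $n^\pm_{v,a}$ of edges at $v$ with hue $a$ and sign $\pm1$. Put
\[
h_{v,a}=n^+_{v,a}-n^-_{v,a},\qquad f_v=\big(h_{v,2}/\sqrt d,\dots,h_{v,k}/\sqrt d,\ \sigma_v\big)\in\R^k,
\]
so that $L_v=\sum_a\omega_ah_{v,a}$. Let $Q$ be the law on profiles under which the $n_a^\pm$ are independent Poisson variables with means $\gamma_ad/2$. In all expectations we count only vertices of degree at most $C_0d$; w.h.p.\ there are no others. The next two lemmas are proved in the Appendix.

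\begin{lem}\label{lem:count}
\begin{itemize}
\item[(a)] A vertex has a given profile $\pi$ of degree at most $C_0d$ with probability $(1+O(d^2/n))\,n^{-I}\ee^{L(\pi)/2}Q(\pi)$. For two vertices, the joint probability of two such profiles is $1+O(d^2/n)$ times the product of their probabilities.
\item[(b)] For all $x$, $\E\sum_v(1+\|f_v\|^2)\mathbf 1\{x\le L_v\le x+1\}\le CN\ee^{x/2}$.
\item[(c)] The expected number of edges $uv$ with $L_u,L_v\le x$ is at most $Cd\,n^{1-2I}\ee^{x}$.
\item[(d)] There is a symmetric probability measure $\mu$ on $\R^k$, not supported on a hyperplane, such that
\[
\frac1N\sum_v\varphi(L_v,f_v)\to\iint\varphi\,d\nu\,d\mu\quad\text{in probability}
\]
for every continuous $\varphi$ with $|\varphi(x,f)|\le C(1+\|f\|)\min(\ee^{-x/4},\ee^{-x})$.
\end{itemize}
\end{lem}

In each proof we will select $r_0=\Theta(N)$ equally likely colors of each hue and \emph{mark} their edges. An edge of any hue is marked with the same probability $p\ge c$. Let $\cG$ be the graph with its hues and marks but without its shades. Put $D_a=\lfloor p\gamma_ad\rfloor$ and $R_0=(\log d)/100$, and define
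\begin{align*}
J&=\{v: L_v\le\sqrt d,\text{ and no neighbor $u$ of $v$ has }L_u\le\sqrt d\},\\
T&=\{v\in J:L_v\le R_0,\text{ and for each $a$ the number of marked edges of hue $a$ at $v$ is within $d^{2/3}$ of }D_a\}.
\end{align*}
Both are independent sets. Under $Q$, the number of marked edges of hue $a$ is Poisson with mean $p\gamma_ad$, so it violates the last condition with probability at most $C\exp(-cd^{1/3})$. Hence Lemma \ref{lem:count}(a)--(c) gives
\begin{equation}\label{eq:T}
\E\,\#\{v:L_v\le R_0\}\le CNd^{1/200},\qquad \E\,\#\{v\notin T:L_v\le R_0\}\le N/d.
\end{equation}
Thus w.h.p.\ $|T|\le r_0d^{1/100}$. By (\ref{eq:T}) and Lemma \ref{lem:count}(b), the limit in Lemma \ref{lem:count}(d) also holds for sums over $T$.

Let $P$ be the orthogonal projection that subtracts the mean within each hue, here acting on $\R^{kr_0}$. Define
\[
X_v=\sum_{e\ni v\text{ marked}}s_eD_{a(e)}^{-1/2}P\be_{i(e)},\qquad H_b(X,u)=\sum_{v\in T}\big(b_v+\ip{X_v}{u}\big)_-,\qquad \Phi(X)=\min_{b\in\cB}\ \min_{\|u\|_\infty\le K}H_b(X,u),
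\]
where $\cB\subset\R^T$ is a finite set determined by $\cG$. Let $\Phi(G)$ be the same quantity with the $X_v$ replaced by independent centered Gaussian vectors $G_v$ of covariance $P/r_0$.

\begin{lem}\label{lem:comp}
Condition on $\cG$. If $|T|\le r_0d^{1/100}$, $1\le K\le d^{1/100}$ and $|\cB|\le d^C$, then
\[
|\E\Phi(X)-\E\Phi(G)|\le CNd^{-1/10},\qquad\operatorname{Var}\Phi(X)\le CNd.
\]
\end{lem}

Finally, let $g\in\R^T$ and $g'\in\R^{kr_0}$ be independent standard Gaussian vectors, and put
\begin{equation}\label{eq:AO}
\phi_b=\min_{x=Pu/\sqrt{r_0},\ \|u\|_\infty\le K}\ \max_{y\in[0,1]^T}\Big\{\|x\|\ip gy+\|y\|\ip{g'}{x}-\ip by\Big\}.
\end{equation}
Since $z_-=\max_{0\le y\le1}(-yz)$, the Gaussian min-max theorem stated in the Appendix gives, for $\cB=\{b\}$ and conditionally on $\cG$,
\begin{equation}\label{eq:gordon}
\Pr(\Phi(G)<t)\le2\Pr(\phi_b\le t),\qquad\Pr(\Phi(G)>t)\le2\Pr(\phi_b\ge t).
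\end{equation}
Below, expectations are taken on the event that $\cG$ has the high-probability properties being used.

\subsection{Achievability Proof}

\begin{thm}
Let $0<I<1$, $\sum_a(\alpha_a+\beta_a)>2$ and $\epsilon>0$. If $m\ge(\kappa+\epsilon)N$, then w.h.p.\ there is $w\in\R^m$ such that $(A,B)$ is the unique maximizer of the $w$-rule.
\end{thm}

Note that a connectivity assumption is needed. If $\sum_a(\alpha_a+\beta_a)<2$, then w.h.p.\ both communities contain isolated vertices, and swapping two of them gives a tie for every $w$.

Before the proof, we reduce the number of colors. Let
\[
r_0=\lceil(\kappa+\epsilon/2)N/k\rceil,\qquad r_1=r_2=\lfloor\epsilon N/(5k)\rfloor,\qquad r'=r_0+r_1+r_2\le r.
\]
Merge the shades of each hue into groups of size $\lfloor r/r'\rfloor$, with at most one smaller group. We use weights that are constant on groups, and call the groups colors from now on. Each hue has between $r'$ and $2r'$ full groups, and a given edge has a given color with probability at most $C/N$.

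Among the full groups, choose three disjoint \emph{palettes}, where palette $t\in\{0,1,2\}$ has $r_t$ colors of each hue. We mark the edges of palette $0$, and let $\cG$ also record the palette, if any, of every edge.

\begin{IEEEproof}[Proof of Theorem 1]
We fit most vertices with palette $0$ and repair most of the remaining ones with palettes $1$ and $2$. The last few are handled by the following lemma.

\begin{lem}\label{lem:clean}
W.h.p.\ every vertex has at most $C$ edges whose color is repeated at that vertex. Moreover, for fixed $0<c_1<1-I$, w.h.p.\ every set $S$ with $|S|\le Nn^{-c_1}$ admits a weight vector $z$ with entries in $\{-1,0,1\}$, at most $Cd|S|$ of them nonzero, such that $M_v(z)\ge cd$ on $S$ and $M_v(z)\ge-C$ everywhere.
\end{lem}
\begin{IEEEproof}
Condition on the edges and their hues. Let $\col(S)$ be the set of colors of the edges meeting $S$. For $|S|=s\le2Nn^{-c_1}$, expose these at most $C_0ds$ colors one by one. Each repeats an earlier one with probability at most $Cds/N\le n^{-c_1/2}$. For a large constant $j$, there are at least $js$ repetitions with probability at most $2^{C_0ds}n^{-c_1js/2}\le n^{-3s}$. By a union bound and Lemma \ref{lem:graph}(b), there is an integer $C_1$ such that w.h.p.
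\begin{equation}\label{eq:exp}
\sum_{v\in S}\deg(v)-|\col(S)|\le C_1|S|\qquad\text{whenever }|S|\le2Nn^{-c_1}.
\end{equation}
The first claim is the case $|S|=1$, say with $c_1=(1-I)/2$.

For the second claim, start from $S'=S$ and repeatedly add a vertex outside $S'$ that has at least $3C_1$ edges with colors in $\col(S')$. Each addition raises the left side of (\ref{eq:exp}) by at least $3C_1$. Therefore the process stops with $|S'|\le2|S|$.

By (\ref{eq:exp}) and Hall's theorem, we can assign to each $v\in S'$ a set of $\deg(v)-C_1$ colors seen at $v$, with no color assigned twice. For a color $i$ assigned to $v$, let $z_i$ be the sign of one edge of color $i$ at $v$. Set the other entries to zero. Then $M_v(z)\ge\deg(v)-2C_1\ge cd$ on $S'$, and $M_v(z)\ge-3C_1$ outside $S'$.
\end{IEEEproof}

\emph{Step 1: an approximate fit.} Let $s_*=1/t_*$. Since $\int\E(s_*Z-x)_+^2d\nu=s_*^2\kappa$, we can fix $\rho>0$ with
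\[
\int\E\big(s_*Z+\rho|Z|+4\rho-x\big)_+^2\,\nu(dx)<s_*^2(\kappa+\epsilon/4).
\]
Let $\chi$ be truncation to a symmetric interval so large that $(\E Z\chi(Z))^2/\E\chi(Z)^2>(\kappa+\epsilon/3)/(\kappa+\epsilon/2)$. Take $\cB=\{b\}$ with $b_v=L_v-4\rho$. In (\ref{eq:AO}) choose
\[
u_i=-s_*\chi(g_i')\big/\sqrt{k\E\chi(Z)^2},
\]
which is admissible for a constant $K$. By Lemma \ref{lem:count}(d) and Chebyshev's inequality, with conditional probability $1-O(1/N)$ the vector $x=Pu/\sqrt{r_0}$ satisfies
\[
\big|\|x\|-s_*\big|\le\rho,\qquad \Big(\sum_{v\in T}(s_*g_v+\rho|g_v|-b_v)_+^2\Big)^{1/2}\le s_*\sqrt{(\kappa+\epsilon/3)N}\le-\ip{g'}{x}.
\]
In that case $\phi_b\le0$ by the Cauchy--Schwarz inequality. Since $\Phi(G)\le H_b(G,0)\le Nd^2$, (\ref{eq:gordon}) gives $\E\Phi(G)\le Cd^2$. Lemma \ref{lem:comp} then gives $\E\Phi(X)\le CNd^{-1/10}$.

Let $\hat u$ attain $\Phi(X)$, chosen as a function of $\cG$ and $(X_v)_{v\in T}$. Obtain $w^1$ from $w^0$ by adding $D_a^{-1/2}(P\hat u)_i$ to each color $i$ of hue $a$ in palette $0$. Then $\|w^1-w^0\|_\infty\le C/\sqrt d$, and $M_v(w^1)=L_v+\ip{X_v}{\hat u}$ for every $v$. We claim that
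\begin{equation}\label{eq:tail}
\E[\ee^{-M_v(w^1)}\mid\cG]\le C\ee^{-L_v}\ \ (v\notin T),\qquad \Pr(M_v(w^1)<x\mid\cG)\le C\ee^{x-L_v}\ \ (\text{all }v,\ x\le4\rho).
\end{equation}
If $v\notin T$, at most $C_0$ edges at $v$ meet $T$, by Lemma \ref{lem:graph}(c). The colors of its other edges are independent of $\hat u$, and they contribute at most $C_0d$ independent centered terms bounded by $C/\sqrt d$. Hoeffding's lemma gives both bounds for such $v$.

If $v\in T$, let $u^{(v)}$ minimize the objective with the term of $v$ removed. Comparing the two minimizations shows that the term of $v$ is no larger at $\hat u$ than at $u^{(v)}$. Hence $M_v(w^1)<x\le4\rho$ implies $L_v+\ip{X_v}{u^{(v)}}<x$. As $u^{(v)}$ is independent of $X_v$, Hoeffding's lemma again gives (\ref{eq:tail}).

\emph{Step 2: two rounds of repair.} Fix $c_2>0$ so small that, under $Q$, a vertex has fewer than $c_2d$ edges in palette $1$ or in palette $2$ with probability at most $n^{-c}$. Let $\cV_1$ be the set of vertices with at least $c_2d$ edges in each of these palettes. For $t=1,2$, let $\cV_{t+1}$ consist of the vertices of $\cV_t$ whose edges in palette $t$ have distinct colors.

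We will construct $w^2$ and $w^3$. For $t=1,2,3$, define the \emph{deficit} $q^t_v=((4-t)\rho-M_v(w^t))_+$ for $v\in\cV_t$, and $q_v^t=0$ otherwise. Put
\[
\cE_t=\frac1N\sum_v(q^t_v)^2\ee^{q^t_v/10},\qquad Y_t=\sum_{v\in\cV_t}\ee^{-M_v(w^t)_+}.
\]
By (\ref{eq:tail}) and Lemma \ref{lem:count}(b), $\E\#\{v:M_v(w^1)<x\}\le CN\ee^{x/2}$ for $x\le3\rho$. Thus $\E\sum_{q^1_v>0}\ee^{q^1_v/4}\le CN$. At most $\Phi(X)/\rho$ vertices of $T$ have $q^1_v>0$. By (\ref{eq:T}) and (\ref{eq:tail}), the expected number of such vertices outside $T$ is at most $N/d+CN\ee^{-R_0/2}\le CNd^{-1/200}$. The Cauchy--Schwarz inequality now gives $\E\cE_1\le Cd^{-1/400}$. The same two displays give $\E Y_1\le CNd^{1/200}$. So w.h.p.
\[
\cE_1\le d^{-1/500},\qquad Y_1\le Nd.
\]

Let $t\in\{1,2\}$. Suppose that $\|w^t\|_\infty\le C$ and $\cE_t\le1$, and condition on $\cG$ and on the colors in the earlier palettes. This determines $q^t$, while the colors in palette $t$ remain independent and uniform within each hue. With $P$ now acting on palette $t$, set
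\[
w^{t+1}=w^t+\Delta,\qquad\Delta=\sum_{e\text{ in palette }t}\theta_es_eP\be_{i(e)},\qquad\theta_{uv}=\frac{2(q^t_u+q^t_v)}{c_2d}\le C.
\]
Let $x_v$ be the sum of $s_e\be_{i(e)}$ over the edges at $v$ in palette $t$. Then
\[
M_v(\Delta)=\sum_e\theta_es_e\ip{x_v}{P\be_{i(e)}}=\Omega_v+\xi_v,
\]
where $\Omega_v$ collects the edges at $v$ and $\xi_v$ collects the others. An edge at $v$ whose color is not repeated there has $s_e\ip{x_v}{P\be_{i(e)}}\ge1-C_0d/r_t\ge1/2$. Therefore $\Omega_v\ge q_v^t$ on $\cV_{t+1}$. By Lemma \ref{lem:clean}, w.h.p.\ $\Omega_v\ge-C$ and $\|x_v\|_\infty\le C$ for all $v$.

Condition also on the colors at $v$, with $\|x_v\|_\infty\le C$. For $e\not\ni v$, the variables $\ip{x_v}{P\be_{i(e)}}$ are independent, centered, bounded by $C$, and of variance at most $Cd/N$. Using $\ee^y\le1+y+y^2\ee^{|y|}$ and the degree bound, we obtain, for a small constant $c_3>0$,
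\begin{equation}\label{eq:mgf}
\log\E\ee^{-\lambda\xi_v}\le\frac{C\lambda^2d}{N}\sum_e\theta_e^2\ee^{C\lambda\theta_e}\le C\lambda^2\cE_t\qquad(0\le\lambda\le c_3d).
\end{equation}
The same computation with $\pm\be_i$ in place of $x_v$ gives $\log\E\ee^{\pm\lambda\Delta_i}\le C\lambda^2/d$ and $\E\Delta_i^2\le C/d$. Taking $\lambda=c_3d$, we see that w.h.p.\ $\|\Delta\|_\infty\le C$ and $\|\Delta\|_1=o(N)$.

On $\cV_{t+1}$ we have $M_v(w^{t+1})\ge\max\{M_v(w^t),(4-t)\rho\}+\xi_v$. Hence, if $1\le\lambda\le c_3d$ and $\lambda^2\cE_t\le C$, then (\ref{eq:mgf}) gives
\begin{equation}\label{eq:round}
\E\sum_{v:\,q_v^{t+1}>0}\ee^{q_v^{t+1}}\le C\ee^{-\lambda\rho}Y_t,\qquad\E Y_{t+1}\le CY_t,
\end{equation}
and a union bound shows that w.h.p.\ $\xi_v\ge-2d/\lambda$ for all $v$.

For $t=1$ take $\lambda=d^{1/1000}$. By (\ref{eq:round}), w.h.p.\ $\cE_2\le d^{-2}$ and $Y_2\le Nd^2$. This allows $\lambda=c_3d$ for $t=2$. We conclude that w.h.p.
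\begin{equation}\label{eq:w3}
\#\{v\in\cV_3:M_v(w^3)<\rho\}\le Nn^{-c_3\rho/2},\quad\|w^3\|_\infty\le C,\quad\|w^3-w^0\|_1=o(N),\quad\min_v\big(M_v(w^3)-L_v\big)\ge-o(d).
\end{equation}

\emph{Step 3: the last vertices.} Let $U=\{v:L_v\le\delta d\}$. Let $S_1$ consist of the vertices of $U$ that lie outside $\cV_3$, or have a neighbor in $U$, or have $M_v(w^3)<\rho$. By Lemma \ref{lem:count},
\[
\E|U\setminus\cV_1|\le Cn^{1-I+\delta/2-c},\qquad\E|U\cap(\cV_1\setminus\cV_3)|\le Cd^2n^{\delta/2},
\]
and $U$ spans at most $Cdn^{1-2I+\delta}$ edges in expectation. Together with (\ref{eq:w3}), this gives $c_1\in(0,1-I)$ such that w.h.p.\ $|S_1|\le Nn^{-2c_1}$ for every sufficiently small fixed $\delta$. Fix such a $\delta\le\min(I,c_1/2)$.

Let $z^1$ be the vector of Lemma \ref{lem:clean} for $S_1$. Let $S_2$ be the set of vertices of $U$ that see a color in the support of $z^1$. The set $U$ does not depend on the shades, and w.h.p.\ $|U|\le Ndn^{\delta/2}$. By the Chernoff bound, w.h.p.\ each color occurs on at most $n^\delta$ edges meeting $U$. Hence $|S_2|\le Cdn^\delta|S_1|\le Nn^{-c_1}$. Let $z^2$ be the vector of Lemma \ref{lem:clean} for $S_2$, and put
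\[
w=w^3+C_2z^1+\frac{C_3}{d}z^2.
\]
For a large constant $C_2$, the second term raises all margins on $S_1$ to at least $d$. It lowers any margin by at most a constant, and it does not change the margins on $U\setminus S_2$. For a large constant $C_3$, the third term makes up this loss on $S_2$, and it lowers any margin by $O(1/d)$.

Thus $M_v(w)\ge d-o(1)$ on $S_1$, where $\deg_U(v)\le C_0$. On $U\setminus S_1$ we have $M_v(w)\ge\rho-o(1)$ and $\deg_U(v)=0$. Outside $U$, (\ref{eq:w3}) gives $M_v(w)\ge\delta d/2$. Finally, $\|w\|_\infty\le C$ and $\|w-w^0\|_1=o(N)$. W.h.p.\ each color occurs on at most $Cnd/N$ edges, so $\sum_e|w_{i(e)}-w^0_{i(e)}|=o(nd)$. Lemma \ref{lem:suff} now proves Theorem 1.
\end{IEEEproof}

\subsection{Converse Proof}

\begin{thm}
Let $0<I<1$ and $0<\epsilon<\kappa$. If $m\le(\kappa-\epsilon)N$, then w.h.p.\ there is no nonzero $w\in\R^m$ for which $(A,B)$ is a maximizer of the $w$-rule.
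\end{thm}

In geometric terms, consider the convex hull of the vectors $(l_1,\dots,l_m)$ of all bisections. The vector of the true bisection is an interior point under Theorem 2, and a vertex under Theorem 1.

\begin{IEEEproof}[Proof of Theorem 2]
Splitting every shade into equally likely parts only enlarges the set of rules. So we may assume $m\ge(\kappa-\epsilon)N/2$. We mark all edges, so that $r_0=r$, and set
\[
R=d^{1/1000},\qquad K=d^{1/100},\qquad\cB=\big\{(L_v+\ip{\zeta}{f_v})_{v\in T}:\ \zeta\in d^{-1}\Z^k,\ \|\zeta\|\le d\big\}.
\]
Let $F$ be the event that each color occurs on at most $2C_0d^{1.01}$ edges meeting $T$. It holds w.h.p.\ by the Chernoff bound. The first two lemmas show that a nonzero fit forces $\Phi(X)=o(N)$, and the third rules this out.

\begin{lem}\label{lem:apriori}
W.h.p.\ the following holds. If $(A,B)$ is a maximizer for some $w\ne0$, then there are $b\in\cB$ and $u\in\R^m$ with $\|u\|^2\le CR^2N$ and $H_b(X,u)\le Nd^{-1/3}$.
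\end{lem}
\begin{IEEEproof}
Consider the pairs $(h,\sigma)\in\Z^k\times\{\pm1\}$ with $|h_a|\le\sqrt d$ for $a\ge2$ and $R\le\ip\omega h\le2R$. There are at most $d^C$ of them, they satisfy $|h_1|\le C\sqrt d$, and every admissible choice of $h_2,\dots,h_k$ occurs. The \emph{class} of $(h,\sigma)$ is the set of $v\in J$ with $\sigma_v=\sigma$ and with profile
\[
n_a^-=\lfloor\gamma_ad/2\rfloor,\qquad n_a^+=n_a^-+h_a.
\]
By Stirling's formula, this profile has $Q$-probability at least $cd^{-k}$. By Lemma \ref{lem:count}(a),(c) and Chebyshev's inequality, w.h.p.\ every class has at least $N\ee^{R/3}$ vertices.

Fix a class, of size $\ell$. Given $\cG$, its vectors $x_v=\sum_{e\ni v}s_e\be_{i(e)}$ are independent copies of a vector $x$. The coordinates of $x$ are bounded by $C_0d$ and have second moments at most $Cd/m$. Let $\varepsilon_v$ be independent uniform signs. Symmetrization and contraction \cite{LT}, followed by Bernstein's inequality, give
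\begin{align*}
&\E\sup_{\|w\|_1/m+|\tau|\le1}\Big[\E_x(\ip xw+\tau\sigma)_--\frac1\ell\sum_v(\ip{x_v}{w}+\tau\sigma)_-\Big]\\
&\qquad\le\frac C\ell\,\E\Big[m\Big\|\sum_v\varepsilon_vx_v\Big\|_\infty+\Big|\sum_v\varepsilon_v\Big|\Big]\le Cd\sqrt{\frac m\ell}+\frac{Cd^2m}{\ell}\le\ee^{-R/7}.
\end{align*}
Hence w.h.p.\ the supremum is at most $\eta_n=\ee^{-R/8}$ for all classes. Take $(w,\tau)$ as in (\ref{eq:nec}), scaled so that $\|w\|_1/m+|\tau|=1$. Then in every class
\begin{equation}\label{eq:pop}
\E_x(\ip xw+\tau\sigma)_-\le\eta_n.
\end{equation}

Write the mean of $w$ on hue $a$ as $\theta\omega_a+z_a$, with $z_1=0$. By Jensen's inequality, (\ref{eq:pop}) gives $\theta\ip\omega h+\ip zh+\tau\sigma\ge-\eta_n$. Choose $h_a=-\lfloor\sqrt d\rfloor\operatorname{sgn}z_a$ for $a\ge2$, and $\sigma$ with $\tau\sigma=-|\tau|$. It follows that $\theta\ge-\eta_n$ and that, with $\Lambda=C(R\theta_++d\eta_n)$ for a large $C$,
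\begin{equation}\label{eq:hue}
\sqrt d\|z\|_1+|\tau|\le\Lambda,\qquad\theta\ip\omega h+\ip zh+\tau\sigma\le\Lambda\ \text{ in every class}.
\end{equation}
Therefore $\E_x(\Lambda+\ip{x}{Pw})_-\le\eta_n$. Here $\ip x{Pw}$ is a sum of independent centered terms, one for each edge. By Jensen's inequality, the bound remains true if we drop any of these terms.

Fix a hue $a$. Let $Y$ be the entry of $Pw$ at a uniform shade of $a$, and let $\Sigma$ be the sum of $j=\lfloor\gamma_ad/4\rfloor$ independent copies of $Y-Y'$, where $Y'$ is an independent copy of $Y$. Keeping $j$ edges of each sign and using symmetry gives $\E(|\Sigma|-\Lambda)_+\le2\eta_n$. Keeping one edge of each sign and applying Jensen's inequality once more gives $\E(|Y|-\Lambda)_+\le2\eta_n$.

Let $\bar Y$ be $Y$ truncated to $[-\Lambda,\Lambda]$, and let $\bar\Sigma$ be the corresponding sum. Then $\E|\bar\Sigma|\le\Lambda+(4j+2)\eta_n\le C\Lambda$. Its variance $\varsigma=2j\operatorname{Var}\bar Y$ satisfies, by H\"older's inequality,
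\[
\varsigma^3\le(\E|\bar\Sigma|)^2\,\E\bar\Sigma^4\le C\Lambda^2(3\varsigma^2+4\Lambda^2\varsigma).
\]
Hence $\varsigma\le C\Lambda^2$. Let $w'$ be obtained by truncating $Pw$ to $[-\Lambda,\Lambda]$ and applying $P$ again, and let $w''=Pw-w'$. We have shown that
\[
\|w'\|^2\le Cm\Lambda^2/d,\qquad\|w''\|_1\le4m\eta_n.
\]
With (\ref{eq:hue}), these bounds give $1=\|w\|_1/m+|\tau|\le C\Lambda$. Since $d\eta_n\to0$, we get $\theta\ge c/R$ and $\Lambda\le CR\theta$.

Put $\zeta=(\sqrt dz_2,\dots,\sqrt dz_k,\tau)/\theta$, and $u_i=\sqrt{D_a}\,w'_i/\theta$ for $i$ of hue $a$. Then $\|\zeta\|\le CR$ and $\|u\|^2\le CR^2N$. On $F$, dividing (\ref{eq:nec}) by $\theta$ gives
\[
\sum_{v\in T}\big(L_v+\ip\zeta{f_v}+\ip{X_v}u\big)_-\le\frac1\theta\sum_{v\in T}|M_v(w'')|\le CRd^{1.01}m\eta_n.
\]
As $\|f_v\|\le C\sqrt d$, rounding $\zeta$ to $d^{-1}\Z^k$ adds at most $C|T|/\sqrt d$. The total is at most $Nd^{-1/3}$.
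\end{IEEEproof}

The vector $u$ may have large coordinates, to which Lemma \ref{lem:comp} does not apply. The next lemma removes them.

\begin{lem}\label{lem:deloc}
Let $\lambda=R^{-3}$. W.h.p.\ $\Phi(X)\le H_b(X,u)+\lambda\|u\|^2+N/d$ for all $b\in\cB$ and $u\in\R^m$.
\end{lem}
\begin{IEEEproof}
Fix $b$, and let $\hat u$ minimize $H_b(X,u)+\lambda\|u\|^2$ over $\R^m$. Then $\hat u=P\hat u$. Fix two shades $i\ne j$ of a hue $a$. Condition on $\cG$, on the set of edges with color in $\{i,j\}$, and on all other colors. Each edge of this set then chooses between $i$ and $j$ by a fair coin.

The projections of the $X_v$ on the hyperplane $\{u_i=u_j\}$ do not depend on the coins. Hence neither does the minimizer $u^\circ$ on this hyperplane. By its optimality condition, there are $y_v\in[0,1]$, also independent of the coins, such that
\[
\xi=2\lambda u^\circ-\sum_{v\in T}y_vX_v
\]
is a subgradient of the objective at $u^\circ$ and is a multiple of $\be_i-\be_j$. Strong convexity gives $\|\hat u-u^\circ\|\le\|\xi\|/(2\lambda)$, and so $|\hat u_i-\hat u_j|\le|\xi_i-\xi_j|/(2\lambda)$.

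The difference $\xi_i-\xi_j$ is a sum of independent symmetric terms bounded by $D_a^{-1/2}$, one for each edge that meets $T$ and has color $i$ or $j$. Their number is fixed by the conditioning, and it is at most $4C_0d^{1.01}$ if $F$ holds. By Hoeffding's inequality,
\[
\Pr(|\hat u_i-\hat u_j|>x,\ F)\le2\exp(-cx^2d^{-0.016}).
\]
Since $\hat u_i$ is the average of $\hat u_i-\hat u_j$ over the shades $j$ of its hue, convexity gives $\E[(|\hat u_i|-K)_+\mathbf 1_F]\le C\exp(-cd^{0.004})$. On $F$, truncating $\hat u$ to $[-K,K]$ raises $H_b$ by at most $d\sum_i(|\hat u_i|-K)_+$. Markov's inequality and a union bound over $\cB$ finish the proof.
\end{IEEEproof}

\begin{lem}\label{lem:lower}
W.h.p.\ $\Phi(X)\ge cN$.
\end{lem}
\begin{IEEEproof}
The function $\psi(x,z)=(z-tx)_+$ satisfies
\[
\int\E[x\psi]\,d\nu=-\tfrac12\Psi'(t),\qquad\int\E\psi^2\,d\nu=\Psi(t),\qquad\int\E[Z\psi]\,d\nu=\Psi(t)-\tfrac t2\Psi'(t),
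\]
where $\psi$ stands for $\psi(x,Z)$. For $t$ slightly larger than $t_*$, we therefore have
\begin{equation}\label{eq:dual}
\int\E[x\psi]\,d\nu<0,\qquad\int\E[Z\psi]\,d\nu>\Big((\kappa-\epsilon)\int\E\psi^2\,d\nu\Big)^{1/2}.
\end{equation}
After a cutoff and a rescaling, (\ref{eq:dual}) holds for a continuous, compactly supported $\psi$ with values in $[0,1]$.

Put $y_v=\psi(L_v,g_v)$ for $v\in T$, and fix $\eta'>0$. By Lemma \ref{lem:count}(d), Chebyshev's inequality and $m\le(\kappa-\epsilon)N$, the following hold with conditional probability $1-O(d^2/N)$, with $c,C$ independent of $\eta'$:
\begin{gather*}
\sum_vy_vL_v\le-cN,\qquad\ip gy-\|y\|\|g'\|\ge cN,\qquad\sum_vy_v(|L_v|+|g_v|+\|f_v\|)\le CN,\\
\Big\|\sum_vy_vf_v\Big\|\le\eta'N,\qquad\sum_vy_v\ip\zeta{f_v}_+\ge cN\|\zeta\|\ \text{ for all }\zeta\in\R^k.
\end{gather*}
The last two use that $\mu$ is symmetric and not supported on a hyperplane. The last one is checked on a fixed finite net of the unit sphere and extended by the third.

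Given $b\in\cB$ with parameter $\zeta$, let $y'_v=(1-\eta)y_v$ if $\ip\zeta{f_v}>0$, and $y'_v=y_v$ otherwise. For a small constant $\eta$, the first three bounds give $\sum_vy'_vL_v\le-cN/2$ and $\ip g{y'}\ge\|y'\|\|g'\|$. For $\eta'<c\eta$, the last two give $\sum_vy'_v\ip\zeta{f_v}\le0$. Using $y'$ in (\ref{eq:AO}), we get $\phi_b\ge cN/2$.

By (\ref{eq:gordon}) and a union bound over $\cB$, $\E[\Phi(G)\mid\cG]\ge cN/4$. Lemma \ref{lem:comp} and Chebyshev's inequality give the claim.
\end{IEEEproof}

If $(A,B)$ were a maximizer for some $w\ne0$, Lemmas \ref{lem:apriori} and \ref{lem:deloc} would give $\Phi(X)\le Nd^{-1/3}+CN/R+N/d=o(N)$. This contradicts Lemma \ref{lem:lower}, and Theorem 2 follows.
\end{IEEEproof}

\section{Appendix}

\subsection{Gaussian Comparison}

We use the following result of Gordon \cite{Gordon}, in the form given in \cite[Theorem II.1 and (21)]{TOH}.

\begin{thm*}[Gaussian Min-Max Theorem]
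Let the matrix $\mathbf G$ and the vectors $g,g'$ have independent standard normal entries. Let $\mathcal X,\mathcal Y$ be compact convex sets, and let $\psi$ be continuous and convex-concave on $\mathcal X\times\mathcal Y$. Put
\[
\Phi=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\ip{y}{\mathbf Gx}+\psi(x,y)\},\qquad\phi=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\{\|x\|\ip gy+\|y\|\ip{g'}x+\psi(x,y)\}.
\]
Then $\Pr(\Phi<t)\le2\Pr(\phi\le t)$ and $\Pr(\Phi>t)\le2\Pr(\phi\ge t)$ for every $t$.
\end{thm*}

\begin{IEEEproof}[Proof of Lemma \ref{lem:comp}]
Since $T$ is an independent set, the matrix $X=(X_v)_{v\in T}$ is a sum of at most $CNd^{1.01}$ independent terms, one for each marked edge meeting $T$. Each term is supported on one row. It is uniform on a list $\xi_1,\dots,\xi_{r_0}$ with sum zero, and $|\ip{\xi_i}u|\le\eta:=CK/\sqrt d$ whenever $\|u\|_\infty\le K$. Changing one term changes $\Phi$ by at most $2\eta$, so the variance bound follows from the Efron--Stein inequality.

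Let $\mathcal U$ be a grid of mesh at most $1/d$ in $[-K,K]^{kr_0}$, with $\log|\mathcal U|\le CN\log d$. Put $\lambda=d^{1/8}$ and $\ell(x)=\lambda^{-1}\log(1+\ee^{-\lambda x})$, and define
\[
F(X)=-\frac1\lambda\log\sum_{b\in\cB,\,u\in\mathcal U}\exp\Big(-\lambda\sum_{v\in T}\ell(b_v+\ip{X_v}u)\Big).
\]
Passing to the grid changes $\Phi(X)$ by at most $C|T|/\sqrt d$. It changes $\E\Phi(G)$ by at most $\sqrt{|T|}\,\E\|G\|_{\rm op}\sqrt{kr_0}/d\le CNd^{-0.99}$. The two smoothings cost at most $(|T|+CN\log d)/\lambda$. All these errors are $O(Nd^{-1/10})$, so it suffices to compare $\E F(X)$ with $\E F(G)$.

Consider a derivative of order $j\le4$ of $\lambda F$ in directions from one list. By the chain rule, it is a polynomial in weighted averages of products of derivatives of $\lambda\ell$, of total order $j$. Hence the corresponding derivative of $F$ is bounded everywhere by $C\lambda^{j-1}\eta^j$.

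Let $\xi$ be uniform on the list, let $\xi'$ be centered Gaussian with the same covariance, and put $\mathcal L=r_0^{-1}\sum_i\partial_{\xi_i}^2$. Taylor's formula gives the first line below. Applying $\frac{\partial}{\partial t}\E F(Y+\sqrt t\xi')=\frac12\E\mathcal LF(Y+\sqrt t\xi')$ twice gives the second:
\begin{align*}
\E F(Y+\xi)&=F(Y)+\tfrac12\mathcal LF(Y)+O(\lambda^2\eta^3),\\
\E F(Y+\xi')&=F(Y)+\tfrac12\mathcal LF(Y)+O(\lambda^3\eta^4).
\end{align*}
Since $\lambda\eta\le1$, replacing all terms one at a time costs at most $CNd^{1.01}\lambda^2\eta^3\le CNd^{-0.21}$.

A Gaussian term of hue $a$ has covariance $P_a/(r_0D_a)$, where $P_a$ is the block of $P$ for hue $a$. We reach $G$ by adding or removing at most $kd^{2/3}$ such terms in each row. This costs at most $C|T|d^{2/3}\lambda\eta^2\le CNd^{-1/6}$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:graph}}

Part (a) follows from the Chernoff bound, since the mean degree is $(1+o(1))\frac d2\sum_a(\alpha_a+\beta_a)$.

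For (b), a set of size $s$ spans at least $js$ edges with probability at most $(Csd/(jn))^{js}$, and there are at most $(\ee n/s)^s$ such sets. If $s\le n^{1-I}$ and $j$ is a large constant, the product is at most $n^{-s}$. If $j=\theta d$ and $s\le\eta n$ with $\eta=\theta/(2C)$, it is at most $(C'2^{-\theta d})^s$ for a constant $C'$. Both bounds sum to $o(1)$.

For (c), fix a vertex $v$ and $j$ other vertices, with $j$ constant. For each of the latter, let $L'$ be its $w^0$-margin computed without the edges among these $j+1$ vertices. The variables $L'$ are independent of each other and of those edges, and they differ from the true margins by $O(1)$. Direct computation gives $\E\ee^{-L'/2}=(1+o(1))n^{-I}$, so $\Pr(L'\le Id+C)\le C'n^{-I/2}$. Hence some vertex has $j$ neighbors with $L_u\le Id$ with probability $O(nd^jn^{-jI/2})$, which is $o(1)$ for $j>2/I$.

For (d), a balanced set has
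\[
\E\gap_S(w^0)=\frac{|S|(n-|S|)d}{2n}\sum_a(\alpha_a-\beta_a)\omega_a,
\]
and the last sum is positive. The gap is a sum of bounded independent terms with total variance $O(nd)$. By Bernstein's inequality, it is below half its mean with probability at most $\ee^{-cnd}$. A union bound over at most $2^n$ sets finishes the proof.

\subsection{Proof of Lemma \ref{lem:count}}

A profile consists of two multinomial vectors with $n/2-O(1)$ trials. For degree at most $C_0d$, its probability is $1+O(d^2/n)$ times that for independent Poisson variables with means $\alpha_ad/2$ and $\beta_ad/2$. The ratio of this Poisson probability to $Q(\pi)$ is
\[
\prod_a\ee^{-(\alpha_a+\beta_a-2\gamma_a)d/2}\Big(\frac{\alpha_a}{\gamma_a}\Big)^{n_a^+}\Big(\frac{\beta_a}{\gamma_a}\Big)^{n_a^-}=n^{-I}\ee^{L(\pi)/2}.
\]
The profiles of $u$ and $v$ are independent given the state of the pair $uv$. Removing one edge from a profile of degree at most $C_0d$ multiplies its probability by at most $C$. Hence the case where $uv$ is an edge contributes at most $Cd/n$ times the product of the two probabilities. This proves (a). It also proves (c), since (a) gives $\Pr(L_v\le x)\le Cn^{-I}\ee^{x/2}$.

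Under $Q$, the $h_a$ are independent symmetric variables of variance $\gamma_ad$. By the local central limit theorem,
\[
\sqrt d\,Q(h_1=j)=p_1(j/\sqrt d)+o(1)\quad\text{uniformly in }j,
\]
where $p_1$ is the centered normal density of variance $\gamma_1$. In particular, given $h_2,\dots,h_k$, the variable $L$ falls in a given unit interval with probability at most $C/\sqrt d$. With (a), this proves (b).

For (d), by (b) it is enough to treat compactly supported $\varphi$. By (a), the variance of $N^{-1}\sum_v\varphi(L_v,f_v)$ tends to zero. Its mean is $\sqrt{2\pi Vd}\,\E_Q\tilde\varphi(L,f)+o(1)$, where $\tilde\varphi(x,f)=\ee^{x/2}\varphi(x,f)$ and the last coordinate of $f$ is a uniform sign. Put $Y=\sum_{a\ge2}\omega_ah_a$. The local limit theorem gives
\begin{equation}\label{eq:llt}
\sqrt d\,\E_Q\tilde\varphi(L,f)=\E_Q\Big[p_1\Big(\frac{Y}{\omega_1\sqrt d}\Big)\sum_{j\in\Z}\tilde\varphi(Y+j\omega_1,f)\Big]+o(1).
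\end{equation}
For real $t_2,\dots,t_k$ and $j\in\Z$,
\[
\E_Q\exp\Big(\mathrm i\sum_{a\ge2}\frac{t_ah_a}{\sqrt d}+\frac{2\pi\mathrm ijY}{\omega_1}\Big)=\exp\Big(-d\sum_{a\ge2}\gamma_a\Big[1-\cos\Big(\frac{t_a}{\sqrt d}+\frac{2\pi j\omega_a}{\omega_1}\Big)\Big]\Big).
\]
This tends to $\exp(-\sum_{a\ge2}\gamma_at_a^2/2)$ if all $j\omega_a/\omega_1$ are integers, and to zero otherwise. Hence $(h_a/\sqrt d)_{a\ge2}$ and $Y\bmod\omega_1$ converge jointly to independent centered normal variables $Z_a$ of variances $\gamma_a$ and an independent uniform element of $\Gamma/\omega_1\Z$.

Averaging over the uniform element turns the sum in (\ref{eq:llt}) into $|\omega_1|^{-1}\int\tilde\varphi(x,f)\lambda_\Gamma(dx)$. Moreover, $|\omega_1|^{-1}\E p_1(\sum_{a\ge2}\omega_aZ_a/\omega_1)=(2\pi V)^{-1/2}$, because this is the density at zero of a centered normal variable of variance $V$. Thus (d) holds when $\mu$ is the law of $(Z_2,\dots,Z_k)$ reweighted by $p_1(\sum_{a\ge2}\omega_aZ_a/\omega_1)$, together with an independent uniform sign. This measure is symmetric and is not supported on a hyperplane.

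\end{document}
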